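# Random k-Opt after a Greedy Start: Matchings and Tours with Exponential Weights

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Give the edges of the complete graph $K_N$ independent exponential weights of mean one. The expected weights of the lightest perfect matching and of the lightest travelling salesman tour then tend to constants [11], [12]. Greedy heuristics do much worse. Avis [1] showed that matching the vertices one at a time to their nearest free neighbours costs about $\frac12\ln N$, and the same calculation gives $\ln N$ for the nearest neighbour tour. He closed with a proposal of Akl: follow the greedy heuristic by a second phase, which exchanges pairs of edges for as long as this lowers the weight. How much of the loss does such a second phase recover?

The question goes beyond matchings, since a greedy construction followed by exchanges of at most $k$ edges is the usual way of running the $k$-opt heuristic for tours [6], [7]. For independent weights, earlier work bounds the number of exchanges [3], [5] and the number of local optima [9]. The closest result on quality is due to Engels and Manthey [2], who bound the expected approximation ratio of 2-opt by $O(\sqrt N\ln^{3/2}N)$ for uniform weights. This holds for every start, but it is weaker than the ratio of a greedy start itself. We know of no earlier result showing that the second phase improves the leading term, or that it fails to come within a constant factor of the optimum.

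We answer the question for exponential weights and every fixed $k\ge2$. If exchanges are tried at random and each improving one is accepted, then with probability tending to one **the second phase divides the greedy weight by $k+o(1)$**. This holds for both of Avis's heuristics, and for the nearest neighbour tour with sequential exchanges (for $k\le3$ all exchanges are sequential). Thus Akl's second phase, run in this way, ends at about $\frac14\ln N$. On the nearest neighbour tour, 2-opt and 3-opt end at about $\frac12\ln N$ and $\frac13\ln N$.

The heuristics are defined in section 2, and the result is proved in section 3. Section 4 asks what can be gained, in the same model, by choosing the exchanges with full knowledge of the weights. No sequence of improving exchanges beats the factor $k$ asymptotically unless it often reinserts edges that it has deleted. If reinsertion is unrestricted the situation is quite different: improving exchanges of at most four edges lead from the greedy matching to the exact optimum.

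## 2. The Heuristics

Throughout, $k\ge2$ is fixed and the weights $w_e$ are independent exponentials of mean one. We write *whp* for "with probability tending to one as $N\to\infty$". Implied constants depend only on $k$, and $\tilde O$ also hides a power of $\ln N$. We ignore rounding where it is immaterial.

A *solution* is a perfect matching (with $N$ even) or a tour, according to the problem. The first phase produces a solution $S_0$, of weight $W$, in one of three ways.

**Greedy I.** Match a random unmatched vertex along its lightest edge to another unmatched vertex. Repeat.

**Greedy II.** Take the lightest edge with both ends unmatched. Repeat.

**Nearest Neighbour.** From a fixed vertex, keep moving along the lightest edge to an unvisited vertex. Then close the tour.

Put $\kappa=\frac12$ in the first two cases and $\kappa=1$ in the third.

An *exchange* is a closed trail of even length at most $2k$ whose edges are marked alternately for deletion and insertion. It is *applicable* to a solution $S$ if its deleted edges are in $S$, its inserted edges are not, and the result is a solution. Its *gain* is the weight deleted minus the weight inserted, and it is *improving* if the gain is positive. Its *head* is the heaviest edge it deletes.

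For tours these are the sequential exchanges of [8]. A matching with no applicable improving exchange cannot be improved by any replacement of at most $k$ edges. The second phase is as follows.

**Random k-Opt.** Draw uniformly an exchange applicable to the current solution, and make it if it is improving. Call this a *trial*. Repeat until no applicable exchange is improving.

Let $Y_1,Y_2,\dots$ be the weights chosen in the first phase, numbered from last to first and omitting the closing edge of a tour. The *greedy run* consists of the sequence of choices and the weights of $S_0$.

**Lemma 2.1** Given the greedy run, the weights outside $S_0$ are independent, and each $w_f$ is a threshold $\theta_f\ge0$, determined by the run, plus an exponential of mean one. For any given $m=m(N)$ with $1\le m\le N/\ln^2N$, whp:

(a) $W=\kappa\ln N+O(\ln\ln N)$, so that $W\le2\ln N$;

(b) for every $p>0$, the edges with $\theta_f>p$ span at most $8\ln N/p$ vertices;

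(c) $\sum_{j>m}Y_j=\kappa\ln(N/m)+O(\ln\ln N)$;

(d) every solution containing all but $m$ edges of $S_0$ weighs at least $\kappa\ln(N/m)-O(\ln\ln N)$.

*Proof:* Each step reveals the least of a set of candidate weights. By lack of memory, the other candidates exceed it by independent exponentials. So $\theta_f$ is the weight chosen at the last step in which $f$ was a candidate, or zero if there was none. With independent exponentials $E_i$, the three heuristics give respectively
$$Y_j=\frac{E_j}{2j-1},\qquad Y_j=\sum_{i=j}^{N/2}\frac{E_i}{i(2i-1)},\qquad Y_j=\frac{E_j}{j}.$$
The closing edge of the tour weighs $Y_{N-1}$ plus an exponential. The sums in (a) and (c) have the stated means up to $O(1)$ and have bounded variance, so Chebyshev's inequality applies.

Whp all $E_i\le2\ln N$, and then $Y_j\le4\ln N/j$. The candidates in the last $j$ steps span at most $2j$ vertices, which gives (b). Any $m$ of the $Y_j$ with $j>m\ln N$ sum to at most 4. Thus (d) follows from the estimate in (c), which is equally valid with $m\ln N$ in place of $m$. □

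From now on we assume that the greedy run satisfies (a) and (b).

## 3. Analysis of the Average Performance

**Theorem 3.1** Fix $k\ge2$, let the weights be independent exponentials of mean one, and let $S_0$ be produced by any of the three heuristics. Whp Random k-Opt ends at a solution $S$ with
$$\frac\kappa k\ln N-O(\ln\ln N)\;\le\; w(S)\;\le\;\frac\kappa k\ln N+O(\ln^{2/3}N).$$
Moreover, whp $S$ contains all but $\tilde O(N^{1-1/k})$ edges of $S_0$, and the upper bound already holds after $O(N^k)$ trials.

Write
$$\bar y=\min(y,1),\qquad \rho(y)=N^{k-1}\bar y^{\,k},\qquad \sigma=N^{-1+1/k}.$$
An edge of weight $y$ should be the head of about $\rho(y)$ improving exchanges of $k$ edges. We therefore expect edges heavier than $\sigma$ to go and lighter ones to stay, and the lighter ones carry a fraction $1/k$ of $W$. The main task is to show that the search does not follow a long sequence of exchanges with small gains. Such sequences can exist, as theorem 4.2 will show.

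Give each exchange an independent Poisson clock of rate one, and hold a trial whenever the clock of an applicable exchange rings. Let $S_t$ be the solution at time $t$. Put
$$L=\ln^{12}N,\qquad \Delta=\ln^{10}N,\qquad \tau=L^{1/k}\sigma,\qquad T=N^{1-1/k}\ln^{C}N,$$
where $C=C(k)$ is a large constant. An edge is *heavy* if its weight is at least $\tau$, and *light* otherwise. Note that $\rho(\tau)=L$.

An edge is *known* if it lies in $S_0$ or has been inserted. An exchange is *novel* if it inserts an edge that is currently unknown. Let $\zeta$ be the first time at which $T$ novel exchanges have been made or some vertex lies on at least $\Delta$ known edges. We freeze the process at $\zeta$, and will show that whp $\zeta=\infty$. In the frozen process the known edges number at most $2N$ and have maximum degree at most $\Delta+2$.

We need four lemmas. The first uses the rotations of Pósa [10], together with a union bound of the kind used for sample compression [4].

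**Lemma 3.1** There is a constant $\gamma>0$ such that whp the following holds at all times $t<\zeta$. For every heavy $e\in S_t$ and each end $a$ of $e$, at least $\gamma\rho(w_e)$ applicable exchanges delete $e$, insert an unknown edge at $a$, and have gain at least $w_e/2$.

*Proof:* Let $p$ be a power of $\frac12$ between $\tau/(4k)$ and $1/(2k)$, and call an edge *cheap* if its weight is at most $p$. If $|X|\le1/p$, each vertex outside $X$ has a cheap edge to $X$ with probability at least $p|X|/2$. By Chernoff's bound and a union bound, whp every such $X$ has at least $Np|X|/4$ cheap neighbours, for every $p$.

Let $S$ be any solution and $ab\in S$. Delete $ab$, and call $b$ the *loose end*. When the loose end is $x$, a *rotation* inserts a cheap edge $xv$ and deletes an edge $vz$, making $z$ the loose end. In a matching, $vz$ is the edge at $v$. In a tour, it is the first edge from $v$ towards $x$ on the current Hamilton path. We require that $v$ is neither a vertex already used (including $a$ and $b$) nor an $S$-neighbour of one. Then $vz\in S$. After $k-1$ rotations with final loose end $x$, inserting $ax$ completes an applicable exchange, provided $ax\notin S$.

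A *bundle* is a set of rotation sequences of equal length with distinct loose ends. Each sequence forbids at most $6k$ vertices $v$, and each $z$ arises from at most two. So one more rotation turns a bundle of size $s\le1/p$ into a bundle of size at least
$$\tfrac12(Nps/4-6ks)\ge Nps/10.$$
A bundle larger than $1/p$ is first split into bundles of sizes between $1/(2p)$ and $1/p$. After $k-1$ rounds we have disjoint bundles of total size at least $(Np/10)^{k-1}$. Each has size
$$s\ge\min\{(Np/10)^{k-1},N/20\}=\Omega(L/p).$$
No rotation inserts an edge at $a$. Hence such a family of bundles, when it exists, can be selected by a fixed rule that ignores the weights at $a$.

Now fix $a$ and a set $D$ of at most $\Delta$ edges at $a$. Consider an auxiliary process, with the same clocks, which refuses every exchange that inserts an edge at $a$ outside $D\cup S_0$. Condition on the greedy run, the clocks, and all weights except those of the refused edges. This determines the states of the auxiliary process and their bundles.

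In a bundle of size $s$, all but $\Delta+2+16\ln N/p\le s/2$ loose ends $x$ have $ax\notin D\cup S_0$ and $\theta_{ax}\le p/2$. These edges $ax$ are cheap independently, each with probability at least $p/3$. So at least $ps/12$ are cheap, except with probability $\exp(-\Omega(L))$. Take a union bound over $a,D,b,p$, the first $N^{2k+2}$ states, and the bundles. There are only $N^{\Delta+O(1)}=\exp(o(L))$ cases.

The gain of a fixed exchange has density at most one. Whp, then, no gain lies in $(0,N^{-2k-1})$, and the real process visits fewer than $N^{2k+2}$ states. Before $\zeta$ it coincides with the auxiliary process in which $D$ is the set of edges at $a$ known before $\zeta$. Given a heavy $e=ab$, choose $p$ with $\bar w_e/(4k)<p\le\bar w_e/(2k)$. We obtain $p(Np/10)^{k-1}/12=\Omega(\rho(w_e))$ exchanges, each inserting weight at most $kp\le w_e/2$. □

For a heavy edge $e$, let $u(e)$ be the total time it spends in the solution before $\zeta$. For a light edge put $u(e)=1$. Then whp
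$$u(e)\rho(w_e)\le L\quad\text{for all } e. \tag{1}$$
For light edges this is immediate. For a heavy edge, condition on all the weights. While $e$ is present and the conclusion of lemma 3.1 holds, an end of $e$ acquires known edges at rate at least $\gamma\rho(w_e)$. It acquires fewer than $\Delta$ before $\zeta$, and a Poisson variable of mean $\gamma L$ is below $\Delta$ with probability $\exp(-\Omega(L))$.

The *history* at a given time consists of the greedy run, the clock rings so far, the exchanges made, and the weights of the known edges.

**Lemma 3.2** Given the history and the weights of any set of other edges, the weight of an unknown edge has density at most one.

*Proof:* The edges that a trial would delete are always known. So all that the history adds to lemma 2.1 about the unknown weights is that certain sums of them were too large for a trial to succeed. If every weight but $w_f$ is fixed, these conditions only bound $w_f$ from below, and $w_f$ is still a shifted exponential. Averaging gives the general case. □

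In particular, a trial with head $e$ and $j\ge1$ unknown edges succeeds with conditional probability $O(\bar w_e^{\,j})$.

We shall count novel exchanges of various kinds in the following way. Suppose that at each time before $\zeta$, given the history, a trial of $Z$ would add to the count with probability at most $q_Z$. The number $q_Z$ may depend on the whole run. The *budget* of the count is $\sum_Z u(\text{head of }Z)\,q_Z$, summed over the exchanges that are ever applicable. Then
$$P\{\text{count}\ge2r,\ \text{budget}\le\mu\}\le2(3\mu/r)^r. \tag{2}$$

To see this, count light and heavy heads separately. An exchange can be made as a novel exchange only at its first trial. So for light heads the sum, over trials, of the conditional probabilities is at most the budget. For heavy heads the integral of the conditional rate is at most the budget, since an exchange is applicable only while its head is present. In either case, if $X$ is the count and $A$ is this sum or integral, then $s^X\exp(-(s-1)A)$ is a supermartingale for $s\ge1$. Taking $s=r/\mu$ proves (2), which is trivial if $r<\mu$.

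An applicable exchange with $j\ge1$ unknown edges consists of these edges and $j$ trails of known edges, its *pieces*. There are $\tilde O(1)$ possible pieces through a given vertex and $\tilde O(N)$ in all. Put
$$b_j(e)=u(e)N^{j-1}\bar w_e^{\,j}.$$
The exchanges with head $e$ and $j$ unknown edges have budget $\tilde O(b_j(e))$. When $j=k$ the pieces are single edges, so there are only $O(N^{k-1})$ such exchanges. From (1),
$$b_j(e)\le LN^{-1/k}\ \ (j<k),\qquad b_k(e)\le L\,m_e,\qquad b_k(e)/\bar w_e\le(L/\tau)\,m_e, \tag{3}$$
where $m_e=\min(1,w_e/\tau)$. The sum of $m_e$ over the known edges is at most $kT+W/\tau=O(T)$.

**Lemma 3.3** Whp fewer than $T$ novel exchanges are made.

*Proof:* Let $\delta=4W/T$. At most $T/4$ exchanges made have gain $\delta$ or more. By (3), the novel exchanges with $j<k$ have budget $\tilde O(N^{1-1/k})$. By lemma 3.2, a trial with $j=k$ and head $e$ has gain in $(0,\delta)$ with probability $O(\delta\bar w_e^{\,k-1})$. These exchanges therefore have budget
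$$O\Big(\delta\sum_e b_k(e)/\bar w_e\Big)=O(LW/\tau)=\tilde O(N^{1-1/k}).$$
The hidden powers of $\ln N$ do not depend on $C$. For large $C$ both budgets are $o(T)$, and (2) applies with $r=T/8$. □

**Lemma 3.4** Whp every vertex lies on fewer than $\Delta$ known edges.

*Proof:* We show that nearly all exchanges near a given vertex use untouched parts of $S_0$ and cannot be undone. The edges at that vertex then form a few chains, along which the weights decay.

Let $\epsilon=N^{-1/(4k)}$. A vertex is *old* if it lies on an edge of $S_0$ heavier than $\epsilon^2\sigma$, or on an exchange already made. An exchange that is not novel inserts only edges deleted earlier, so its vertices are already old. Hence there are at most $2W/(\epsilon^2\sigma)+2kT=\tilde O(\epsilon^2N)$ old vertices.

An applicable exchange is *regular* if

- it is a cycle of length $2k$ whose head weighs at least $\epsilon\sigma$;
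- the $2k-2$ vertices off the head, which form its *block*, are neither old nor $S_0$-neighbours of old vertices;
- the block spans no edges of $S_0$ other than the $k-1$ that are deleted.

The ends of its head are old, and all its inserted edges are unknown. If the head weighs $y$, the inserted edges of an improving regular exchange weigh less than $(1+k\epsilon)y$ in total. A novel exchange that is not regular is *irregular*.

*Irregular exchanges are rare.* We claim that those through any given vertex $x$ have budget $\tilde O(\epsilon^2)$. Those in which $x$ lies in a piece not containing the head contribute $\tilde O(1/N)\sum_{e,j}b_j(e)=\tilde O(N^{-1/k})$. For the others there are $\tilde O(1)$ possible heads $e$, and three cases.

- If $j<k$, use (3).
- If $j=k$ and $w_e<\epsilon\sigma$, then $b_k(e)\le\epsilon^k$.
- Otherwise some deleted edge other than $e$ is within distance one, in $S_0$, of an old vertex or of another deleted edge. This leaves $\tilde O(\epsilon^2N)$ choices for that edge instead of $O(N)$.

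This proves the claim.

From now on we consider only exchanges that are made. The blocks of the regular ones are disjoint. Call one regular exchange a *child* of another if its head meets the other's block. Each has at most two parents and $O(\Delta)$ children. A regular exchange is *spoilt* if a later irregular exchange meets its block or an $S_0$-neighbour of its block. It is *clean* if neither it nor any descendant within $4k$ generations is spoilt.

Fix a vertex $a$, and let $R$ be the set of regular exchanges whose heads contain $a$. At each time let $U$ consist of $a$, the blocks of the members of $R$ and of their descendants within $4k$ generations, and the $S_0$-neighbours of these blocks. This set is determined by the history, grows with time, and has size $\tilde O(1)$. Apply (2) with $r=4k$. Except with probability $\tilde O(N^{-2})$, either (1) fails or fewer than $8k$ irregular exchanges meet the current $U$. Each spoils at most $6k$ exchanges, and each of those has $O(1)$ ancestors within $4k$ generations. So whp, for every $a$, all but $O(1)$ members of $R$ are clean.

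*Clean exchanges are never undone.* We first prove:

(∗) Suppose that neither the regular exchange $P$ nor any descendant within $2k$ generations is spoilt. Then any later exchange $Z$ that meets the block of $P$ and is not novel repeats $P$ or one of these descendants.

Take a longest sequence $P=P_0,P_1,\dots,P_r$, each a child of the one before, whose blocks all meet $Z$. Then $r<2k$. Let $B$ be the block of $P_r$. Suppose that $Z$ has an edge $f$ which meets $B$ and is not in $P_r$.

If $f\in S_0$, its other end was not old just after $P_r$, but is old before $Z$. It did not become old in an irregular exchange, since $P_r$ is not spoilt. Nor did it do so in a regular one, since it has an old $S_0$-neighbour. If $f\notin S_0$, then $f$ was first inserted by a regular exchange later than $P_r$. That exchange is a child of $P_r$ whose block meets $Z$, contrary to maximality.

So there is no such $f$. The closed trail $Z$ therefore contains all $2k-1$ edges of $P_r$ that meet $B$, and hence the head too. Both exchanges are improving, so $Z=P_r$. This proves (∗).

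If $P$ is clean, even a repetition is impossible. Before $P_r$ can be repeated, some exchange must reinsert an edge of $S_0$ inside its block. That exchange is not irregular. By (∗) applied to $P_r$, it is regular or repeats a regular exchange. But such exchanges insert no edge of $S_0$. We conclude that every later exchange meeting the block of a clean exchange is regular.

*The edges at $a$ form few chains.* Call an edge at $a$ *plain* if it is inserted by a clean member of $R$. The other known edges at $a$ come from $S_0$, from irregular exchanges, from members of $R$ that are not clean, or from the exchange whose block contains $a$. There are $O(1)$ of them.

A plain edge is deleted at most once, and then as the head of a member of $R$. This inserts one new edge at $a$, its *successor*. Distinct edges have distinct successors, so the plain edges fall into chains. Each maximal chain ends at an edge of the final solution or at an edge whose successor is not plain. Hence there are $O(1)$ chains.

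Let $\eta=\ln^{-8}N$. A member of $R$ whose head weighs $y$ is *slow* if it inserts an edge heavier than $(1-\eta)y$. This edge then lies in an interval of length $2\eta y$, and the other inserted edges weigh at most $2\eta y$. By lemma 3.2 this has probability at most $k(2\eta y)^k$. Since $y\le W\le2\ln N$, slow exchanges have budget
$$O\big(\Delta L(\eta\ln N)^k\big)=o(\Delta).$$
By (2), whp there are at most $\Delta/2$ of them for every $a$.

All edges of a chain but the last weigh between $\epsilon\sigma$ and $W$. The slow steps together multiply the weight by at most $(1+k\epsilon)^\Delta\le2$, and every other step multiplies it by at most $1-\eta$. So each chain has $O(\ln N/\eta)$ steps that are not slow. The number of known edges at $a$ is thus at most $\Delta/2+O(\ln^9N)<\Delta$. □

*Proof of theorem.* By lemmas 3.3 and 3.4, whp $\zeta=\infty$. Every vertex ever used lies on a novel exchange, so at most $4kT$ edges of $S_0$ are deleted. Lemma 2.1(d) gives the lower bound.

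For the upper bound we show that little weight passes from the heavy edges down to the light ones. Let
$$I=\int_0^\zeta\sum_{e\in S_t\text{ heavy}}w_e\,\rho(w_e)\,dt .$$
Condition on all the weights. While the conclusion of lemma 3.1 holds, $w(S_t)$ falls at a mean rate of at least $\gamma/(2k)$ times the integrand. It falls by at most $W$ in all. By Markov's inequality, whp $I\le\ln^{7/6}N$.

Put $\tau'=\Delta^2\tau$. Let $J$ be the sum of the head weights over all exchanges made whose heads are heavier than $\tau'$. Given the history, exchanges with such a head $e$ are made at rate $O(\rho(w_e))$. Indeed, those with $j=k$ contribute $O(\rho(w_e))$, those with $1\le j<k$ contribute $\tilde O(N^{-1/k}\rho(w_e))$, and those that are not novel number $O(\Delta^{2k})=O(\rho(\tau'))$. Stop when the integral defining $I$ reaches $\ln^{7/6}N$. Up to then $J$ has mean $O(\ln^{7/6}N)$, so whp $J\le\ln^{4/3}N$.

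Let $K=\lceil\ln^{2/3}N\rceil$ and
$$\Phi(S)=\frac1K\sum_{i=1}^K\ \sum_{e\in S}\min(w_e,2^i\tau').$$
An improving exchange whose head weighs $y$ does not raise the $i$th inner sum if $y\le2^i\tau'$. Otherwise it raises it by at most $k2^i\tau'$. Summing the geometric series, and then using lemma 2.1(c) with $m=1/(2^K\tau')$, we get for all $t$
$$\Phi(S_t)\le\Phi(S_0)+\frac{2kJ}{K}\le\frac\kappa k\ln N+O(K).$$
Finally, $w(S_t)-\Phi(S_t)$ is at most the weight of the heavy edges of $S_t$, and $w(S_t)$ never increases. Therefore
$$w(S_1)\le\int_0^1w(S_t)\,dt\le\frac\kappa k\ln N+O(K)+\frac IL .$$
Only $O(N^k)$ exchanges are applicable at any time, so whp there are $O(N^k)$ trials up to time 1. □

## 4. Best Case Analysis

A *descent* is any sequence of applicable improving exchanges starting at $S_0$. It may be chosen with knowledge of all the weights. We first show that descents which seldom reinsert a deleted edge do no better, to leading order, than Random k-Opt. The idea of counting sequences of exchanges with small gains comes from work on running times [3]. Here the count is weighted so as to use the small weight of $S_0$.

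**Theorem 4.1** Under the assumptions of theorem 3.1, whp the following holds. Every descent in which at most $N^{1-1/k}$ exchanges reinsert a deleted edge has fewer than $\ell=\lceil N^{1-1/k}\ln^4N\rceil$ exchanges, and ends at weight at least $\frac\kappa k\ln N-O(\ln\ln N)$.

*Proof:* By lemma 2.1(d) it suffices to exclude such descents of length $\ell$. Condition on the greedy run. Regard each insertion as creating a *copy* of an edge and each deletion as destroying one. The edges of $S_0$ are the *initial* copies. A *root* is an exchange that destroys only initial copies.

At most $W/\sigma$ roots have heads heavier than $\sigma$. Consider all improving exchanges that delete only edges of $S_0$, insert only edges outside $S_0$, and have heads of weight at most $\sigma$. Their expected number is
$$O\Big(\sum_{e\in S_0}w_e(N\sigma)^{k-1}\Big)=O(W/\sigma).$$
So whp each descent in question has at most $\ell/\ln N$ roots.

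We reorder the descent. Make the roots first, and put the copies they create in a queue. Remove copies from the queue one at a time. When the last of the non-initial copies destroyed by an exchange is removed, make that exchange, call this copy its *trigger*, and add the copies it creates to the queue. By induction on the original order, every exchange is made. The intermediate multisets of edges need not be solutions, but their weights still decrease.

The *label* of a copy is the least number $2^i/N$, with $i\ge0$, that is at least its weight. There are $O(\ln N)$ possible labels, and those present at any moment sum to at most $2W+1\le5\ln N$.

Let $\delta=\ln^2N/\ell$. An exchange is *exceptional* if it is a root, has gain at least $\delta$, or inserts an edge that lies in $S_0$ or was inserted earlier in the new order. Otherwise it is *ordinary*. The number of repeated copies does not depend on the order, so there are $O(\ell/\ln N)$ exceptional exchanges.

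The *record* of the descent lists the exchanges in the new order, with the copies destroyed, the triggers, the labels, and which exchanges are exceptional. We bound the probability that the weights agree with a given record having the properties above.

Suppose that an ordinary exchange creates labels $u_1\le\dots\le u_j$ and that its trigger has label $u_0$. Necessarily $u_0\le2(ku_j+\delta)$. Given the weights inserted earlier, the probability that the new labels are correct and the gain is in $(0,\delta)$ is at most
$$u_1\cdots u_{j-1}\min(u_j,\delta)=O(\delta\,u_1\cdots u_j/u_0). \tag{4}$$

Let $v$ initial copies be destroyed, so that $v$ created copies survive. Then $v\le(k-1)\ell+\ell/\ln N$. In the product of all labels created, divided by the product of all labels destroyed, everything cancels except these $2v$ copies. By the inequality of arithmetic and geometric means, the quotient is at most
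$$(5N\ln N/v)^v\le\exp(O(\ell))\,(N\ln N/\ell)^{(k-1)\ell}.$$
Multiply (4) over the ordinary exchanges. Each exceptional exchange alters the calculation by a factor $N^{O(1)}$. So the record has probability at most
$$\exp(O(\ell))\;\delta^\ell\,(N\ln N/\ell)^{(k-1)\ell}\,\Lambda,$$
where $\Lambda$ is the product of the labels of the copies, other than triggers, destroyed by ordinary exchanges.

We sum $\Lambda$ over records by building them in order. The exceptional exchanges, their positions, and the positions of the triggers in the queue can be chosen in $\exp(O(\ell))$ ways. For an ordinary exchange, summing over each further destroyed copy, weighted by its label, gives a factor of at most $5\ln N$. There are then $O(1)$ ways to reconnect and $O(\ln^kN)$ choices of new labels. Thus the sum is at most $\exp(O(\ell))(\ln N)^{(2k-1)\ell}$. The total probability is at most
$$\big(O(N^{k-1}\ln^{3k}N/\ell^k)\big)^\ell=o(1).\qquad\square$$

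The restriction on reinsertions cannot be dropped.

**Theorem 4.2** Let the weights be independent exponentials of mean one, and let $S_0$ be produced by Greedy I or Greedy II. Whp there is a descent of $O(N)$ exchanges, each deleting at most four edges, from $S_0$ to the minimum weight perfect matching $M^*$.

We first find a route to $M^*$ through matchings that miss two vertices. We then complete each of these using one edge of weight about $1/\ln N$, adjusted so finely that the total weight always falls.

Let $\lambda=N^{-1/3}$, and call an edge *short* if it weighs at most $\lambda$. By Chernoff's bound and a union bound, whp:

(E) Every vertex lies on at least $N^{2/3}/2$ short edges and on at most $4N^{2/3}$ edges of weight at most $3\lambda$. Any two disjoint sets of $\sqrt N$ vertices are joined by a short edge.

Also, whp the last greedy edge $f_0$ weighs at least $h=1/\ln N$. We assume both facts.

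A *near matching* is a matching that misses exactly two vertices. If $Q$ misses $a$ and contains $ca'$, the step from $Q$ to $Q+ac-ca'$ is a *shift*.

**Lemma 4.1** Every edge of $M^*$ weighs at most $3\lambda$. There are near matchings $Q_0,\dots,Q_m$, with $m=O(N)$ and each a shift of the one before, such that $Q_0=S_0-f_0$, $Q_m\subset M^*$, and
$$w(Q_t)\le w(Q_s)+O(\lambda)\quad\text{for all } s\le t.$$

*Proof:* Let a matching $Q$ miss at most four vertices, among them $x$ and $y$. Choose $\sqrt N$ short neighbours of each of $x$ and $y$, all on different edges of $Q$, and apply (E) to their mates. This gives a path from $x$ to $y$ in which three short edges alternate with two edges of $Q$. If $w(Q)\le W$, at most $W/\lambda$ edges of $Q$ are not short, so these two may be taken short as well. In particular,
$$w(Q)\ge w(M^*)-3\lambda\quad\text{for every near matching } Q. \tag{5}$$
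This proves the first assertion.

Treat the alternating cycles of $S_0\triangle M^*$ one at a time, beginning with the one containing $f_0$. Each lowers the weight when switched, since $M^*$ is optimal. Shifts around a cycle lead to $B-f$, where $B$ is the perfect matching with that cycle and all earlier ones switched, and $f\in M^*$.

We must then pass to $B-f'$, where $f'$ is an edge of $S_0$ on the next cycle. Apply the first paragraph to $B-f-f'$. It gives short $f_1,f_2\in B$ such that consecutive members of $f,f_1,f_2,f'$ are joined by short edges. If $g,g'\in B$ are joined by an edge $d$, then
$$B-g\ \to\ B-g-g'+d\ \to\ B-g'$$
are two shifts. So six shifts suffice, and each intermediate weight is within $O(\lambda)$ of $w(B-f)$ or $w(B-f')$.

Apart from these intermediate terms, $w(Q_t)-w(Q_s)$ is a sum of quantities $w(\pi\cap M^*)-w(\pi\cap S_0)$, where $\pi$ runs over some whole cycles and at most two alternating paths. A cycle contributes at most zero. For a path, removing end edges that lie in $S_0$ only increases the contribution. After this $M^*\triangle\pi$ is a near matching, or $\pi$ is empty. By (5) the contribution is at most $3\lambda$. □

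*Proof of theorem.* Condition on the greedy run and on $\min(w_e,3\lambda)$ for every $e$. This determines (E), $M^*$, the $Q_t$ and the weights of their edges. Call $e$ *free* if $e\notin S_0$ and $\theta_e\le3\lambda<w_e$. The free weights are independent, each being $3\lambda$ plus an exponential. By (E) and lemma 2.1(b), each vertex lies on only $O(N^{2/3})$ edges that are not free.

Let $Q$ miss $a$ and $b$, and let $e_1,\dots,e_r$ be edges of $Q$, each oriented from $e_i^-$ to $e_i^+$. Write $Q[e_1,\dots,e_r]$ for the perfect matching obtained by deleting them and inserting the *links*
$$ae_1^-,\quad e_1^+e_2^-,\quad\dots,\quad e_r^+b.$$
Put $\eta=N^{-1/100}$, $\delta=N^{-11/10}$ and
$$z_t=h+\min_{s\le t}w(Q_s)-3t\delta .$$
Then $z_{t+1}\le z_t-3\delta$, and $z_t-w(Q_t)=h+o(h)$ by lemma 4.1. A *$t$-state* is a matching $Q_t[e_1,e_2]$ of weight in $(z_t-\delta,z_t)$, in which $e_1,e_2$ are short and the first and last links weigh at most $\eta$. The definition is symmetric in $a$ and $b$.

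We show that whp every $t$-state with $t<m$ leads to a $(t+1)$-state. Write $Q=Q_t$ and $Q'=Q_{t+1}=Q+ac-ca'$. We use the steps
$$Q[e_1,e_2]\ \to\ Q[e_1,g_1,g_2]\ \to\ Q[g_3,g_2]\ \to\ Q'[g_4,g_2],$$
where $g_1,\dots,g_4$ are distinct short edges of $Q\cap Q'$ other than $e_1,e_2$. Each step switches an alternating cycle of length eight. All three are improving if the new weights lie respectively in
$$(z_t-2\delta,\,z_t-\delta),\qquad(z_t-3\delta,\,z_t-2\delta),\qquad(z_{t+1}-\delta,\,z_{t+1}). \tag{6}$$

Fix $t,e_1,e_2$, reveal the three links of $Q[e_1,e_2]$, and suppose that it is a $t$-state. At least $N/3$ edges are eligible as $g_i$. Orient them and divide them into four equal classes, one for each $i$. A member of class $1,2,3,4$ is a *candidate* if, respectively, the link
$$e_1^+g_1^-,\qquad g_2^+b,\qquad ag_3^-,\qquad a'g_4^-$$
weighs at most $\eta$. Reveal these links. Except with probability $\exp(-\Omega(N\eta))$, each class has $\Omega(N\eta)$ candidates.

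The only links not yet revealed are $g_i^+g_2^-$ for $i=1,3,4$, one in each new matching. For candidates, (6) asks each of these to lie in a specified interval of length $\delta$ situated at $h+o(h)$. A free edge does so with probability at least $\delta/2$. Hence a given candidate $g_2$ has suitable $g_1,g_3,g_4$ with probability $\Omega((N\eta\delta)^3)=\Omega(N^{-0.33})$. These events involve disjoint sets of links for the $\Omega(N^{0.99})$ candidates $g_2$. So all fail with probability $\exp(-\Omega(N^{0.66}))$, and we may sum over the $O(N^3)$ choices of $t,e_1,e_2$.

In the same way a $0$-state exists whp. There are $\Omega(N^2\eta^2)$ choices of $e_1,e_2$ with suitable outer links and distinct free middle links, and each succeeds with probability at least $\delta/2$. A $0$-state weighs less than $z_0\le W$, so one improving exchange of three edges reaches it from $S_0$. Finally, an exchange of three edges turns any $m$-state into $M^*$. This is improving because the optimum is almost surely unique. □

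## 5. Conclusions and Extensions

For exponential weights, a greedy solution spreads its weight evenly, on a logarithmic scale, over edge weights between $1/N$ and $1$. Random k-Opt removes the part above $N^{-1+1/k}$ and leaves the rest essentially in place. For $k=2$ it halves the greedy weight within $O(N^2)$ trials, but no fixed $k$ gives a bounded approximation ratio.

For matchings and $k\ge4$, theorem 4.2 shows that this limitation is due to the order in which exchanges are made. The descent in that theorem is built from $M^*$, so it is not a new way of computing the optimum. We do not know whether a similar descent exists for $k=2$ or $3$, or for tours.

Two other questions remain open. Theorem 4.1 applies to the rule that always makes the exchange of largest gain only if that rule seldom reinserts edges, and we have not proved that it does. Also, lemma 3.4 depends on most of $S_0$ remaining untouched, so it says nothing about a random starting solution. There we expect Random k-Opt to end at weight $N^{1/k+o(1)}$, which would show that the greedy phase is essential.
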